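# Completing the Recursive MAD Model: Coherent Risk Measures, Efficient Portfolios and the Number of Levels Required

Claude

*Autonomous unpublished manuscript*

The m–MAD model measures portfolio risk by a sequence of mean downside deviations, each taken from a target computed from the preceding ones. It is a linear program and it is consistent with second degree stochastic dominance (SSD), but it misses some efficient portfolios whatever its parameters. We allow more general targets while keeping both properties. On bounded returns, the pointwise limits of the resulting objectives are exactly the negatives of the law-invariant coherent risk measures. With finitely many scenarios and linear constraints, every SSD efficient portfolio maximizes one of these objectives. We also determine the cost of the approximation, for returns in a fixed bounded interval and risk measures with a fixed bound on their outcome weights. The best worst-case error has order $d^{-1/2}$ for recursions of depth $d$, order $m^{-1/3}$ for $m$ levels designed for a given spectral measure, and order $m^{-1/4}$ when the same $m$ levels must serve all measures. The lower bounds hold for every nesting of expectations of concave nondecreasing functions.

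**Keywords:** Portfolio Optimization, Coherent Risk Measures, Stochastic Dominance, Linear Programming

## 1. INTRODUCTION

Since Markowitz [12], portfolios have been selected by trading expected return against risk. The MAD model of Konno and Yamazaki [10] turns this selection into a linear program (LP). For bounded trade-offs, it also respects second degree stochastic dominance [17].

Michalowski and Ogryczak [14] sought to express stronger risk aversion by the same means. Their m–MAD model repeatedly penalizes the part of a deviation that exceeds the mean deviation. It needs only expectations, its targets adjust to the scale of the returns, and its unique optimal portfolios are SSD efficient. They briefly considered rescaling the targets, but judged the benefit too small.

This leaves open how much of risk aversion such a recursion can express, and how many levels it needs. We answer both questions. With suitably general targets, the objectives of recursive MAD models approximate every law-invariant coherent risk measure, up to sign, on bounded returns (Theorem 4). With finitely many scenarios and linear constraints, every SSD efficient portfolio is optimal for a finite recursion (Theorem 5). For uniformly bounded returns and outcome weights, we find the exact order of the best worst-case error in the three settings listed above (Theorems 4, 6 and 9).

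The lower bounds cover all nested expectations whose concavity follows from the usual monotone composition rule. Nested expectations have been studied as risk functionals in [6, 9], and convex nestings as optimization problems in [20]. Those works concern the estimation or optimization of a given nesting. We know of no earlier lower bound on what convex nestings can approximate.

Several ingredients are classical. The m–MAD recursion is the equation of the Cayley–Moser stopping problem [15]. The triangular recursion used below is the sequential assignment recursion of Derman, Lieberman and Ross [7], whose convergence was studied by Albright and Derman [2]. Theorem 4 comes from recognizing its values as MAD objectives and applying Kusuoka's representation [11]. Efficient portfolios were characterized through weighted tail means in [16], and the new point in Theorem 5 is that a finite recursion suffices. Our main new tool is a bound on the variation of a martingale in terms of its total number of states. It complements the bound of Mertens and Zamir [13] in terms of the number of steps.

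Section 2 reviews the m–MAD model and Section 3 extends it. Section 4 proves the two completeness theorems, and Section 5 determines the number of levels. The limits of the results are discussed in Section 6.

## 2. THE m–MAD MODEL

A *return* is a bounded random variable on a standard atomless probability space. All functionals below depend only on distributions, so they also apply to finite scenario models. A portfolio $\mathbf x$ from a polyhedron $Q$ has the return $R_{\mathbf x}=\sum_jR_jx_j$. We write $a_+=\max\{a,0\}$.

For $0\le\beta\le1$ let

$$L_\beta(R)=\int_0^\beta F_R^{-1}(p)\,dp=\max_\eta\ \bigl[\beta\eta-E(\eta-R)_+\bigr].\tag{1}$$

The maximum is attained at a $\beta$-quantile. For $\beta>0$, the *tail mean* $M_\beta=L_\beta/\beta$ is the conditional value-at-risk with its sign reversed [19].

The relation $R'\succeq_{SSD}R''$ means that $Eu(R')\ge Eu(R'')$ for all concave nondecreasing $u$. Equivalently, $L_\beta(R')\ge L_\beta(R'')$ for all $\beta$ [18]. A portfolio is *efficient* if no feasible portfolio strictly dominates it.

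A *coherent safety measure* is a law-invariant, concave, nondecreasing functional $\phi$ such that $\phi(aR+b)=a\phi(R)+b$ for $a\ge0$. Thus $-\phi$ is a law-invariant coherent risk measure [4].

**PROPOSITION 1** (Kusuoka [11]; Jouini, Schachermayer and Touzi [8]): Every coherent safety measure has the form

$$\phi(R)=\inf_{\omega\in\mathcal W}\int_{(0,1]}L_\beta(R)\,\omega(d\beta),\tag{2}$$

where $\mathcal W$ is a set of nonnegative measures satisfying $\int\beta\,\omega(d\beta)=1$.

The measure $\phi$ is *spectral* [1] if one $\omega$ suffices. We call it *$K$-bounded* if the measures representing it have total mass at most $K$. No outcome then receives more than $K$ times its weight in the mean. For example, $M_\beta$ is spectral and $(1/\beta)$-bounded. Errors will be measured by

$$\|\psi-\phi\|=\sup\{|\psi(R)-\phi(R)|:\ |R|\le1\}.$$

The m–MAD model maximizes a convex combination of $\mu_0,\dots,\mu_m$, where

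$$\mu_0=ER,\qquad \mu_i=E\min\{R,\mu_{i-1}\}.\tag{3}$$

Each $\mu_i$ is consistent with SSD. With finitely many scenarios, $\mu_i(R)$ tends to the worst outcome as $i\to\infty$ [14].

The targets in (3) never exceed the mean, and this restricts the model. Consider three equally likely scenarios and a two-security market with portfolio returns

$$R_t=t/4+(0,\ 3-t,\ 3+t),\qquad 0\le t\le1 .$$

The mean increases strictly with $t$, while the sum of the two worst outcomes decreases strictly. Hence all portfolios are efficient. However, $\mu_i(R_t)=\mu_i(R_0)+t/4$ for every $i$, so the model always selects $t=1$. The rescaled targets considered in [14] also stay below the mean and give the same result.

## 3. EXTENDED RECURSIVE MODEL

A *concave recursion with $m$ levels* is a sequence of functionals

$$z_i(R)=E f_i\bigl(R,z_1(R),\dots,z_{i-1}(R)\bigr),\qquad i=1,\dots,m,\tag{4}$$

where each $f_i:\mathbb R^i\to\mathbb R$ is concave and nondecreasing in all arguments. An *objective* of the recursion is $\psi=g(z_1,\dots,z_m)$, where $g:\mathbb R^m\to\mathbb R$ is concave and nondecreasing. The recursion has *depth* $d$ if its levels form $d$ consecutive stages and each $f_i$ uses only levels from earlier stages.

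A *MAD recursion* is the special case

$$z_1=ER,\qquad z_i=E\min\{A_i,A_i'\}\quad(i\ge2).\tag{5}$$

Here $A_i$ and $A_i'$ are fixed convex combinations of $R,z_1,\dots,z_{i-1}$, and $R$ has a larger coefficient in $A_i$ than in $A_i'$. A *MAD functional* is a convex combination of the levels of a MAD recursion. MAD functionals can be averaged and used in further levels, by joining their recursions.

Since $\min\{A,A'\}=A'-(A'-A)_+$, every MAD functional can be written as

$$ER-\sum_{i=2}^m\lambda_i\bar\delta_i,\qquad \bar\delta_i=E\Bigl(ER-\sum_{k=2}^{i-1}v_{ik}\bar\delta_k-R\Bigr)_+,$$

with constants $\lambda_i\ge0$ and $v_{ik}\in\mathbb R$. The m–MAD model has all $v_{ik}=1$. Form (5) restricts the more general constants so that the properties of that model survive.

**PROPOSITION 2:** All levels and objectives of a concave recursion are concave in $R$ and consistent with SSD. Every MAD functional is a coherent safety measure.

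**PROOF:** Concavity follows by induction from the composition rule. If $R'\succeq_{SSD}R''$, induction gives

$$Ef_i(R',\mathbf z(R'))\ge Ef_i(R',\mathbf z(R''))\ge Ef_i(R'',\mathbf z(R'')).$$

SSD consistency implies monotonicity and law invariance. Finally, convex combinations, minima and expectations commute with $R\mapsto aR+b$ for $a\ge0$. ■

With scenario probabilities $p_1,\dots,p_T$, a MAD functional is maximized by an LP with the constraints $\mathbf x\in Q$, $z_1=ER_{\mathbf x}$ and

$$z_i\le\sum_{t=1}^Tp_tu_{it},\qquad u_{it}\le A_{it},\qquad u_{it}\le A'_{it}\qquad(i\ge2).$$

Here $A_{it}$ and $A'_{it}$ are the values of $A_i$ and $A'_i$ in scenario $t$. By monotonicity, feasible values of $z_i$ never exceed the true ones, and the true ones are feasible. The LP adds $O(mT)$ constraints to $Q$, as the m–MAD model does.

Our basic example is the *triangular recursion* of order $n$ [7]. For $1\le l\le n$, put

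$$V_{l,0}=0,\quad V_{l,l}=l\,ER,\quad V_{l,k}=E\min\{R+V_{l-1,k-1},\,V_{l-1,k}\}\quad(0<k<l).\tag{6}$$

The quotients $V_{l,k}/k$ form a MAD recursion of depth $n$ with $1+n(n-1)/2$ levels. Its first column is the m–MAD model, since $V_{l,1}=\mu_{l-1}$.

Let $\tilde k$ be a random rounding of $n\beta$ to an adjacent integer, with mean $n\beta$. Then $M^{(n)}_\beta=EV_{n,\tilde k}/(n\beta)$ is a convex combination of the $V_{n,k}/k$. The following estimate is of a standard type in sequential selection (cf. [3]).

**PROPOSITION 3:** If $|R|\le1$ and $0<\beta\le1$, then

$$0\le M_\beta^{(n)}(R)-M_\beta(R)\le\sqrt{2/(n\beta)}.$$

**PROOF:** Take a $\beta$-quantile $\eta\in[-1,1]$ and set $W_{l,k}=V_{l,k}-k\eta+lE(\eta-R)_+$. On the boundary,

$$W_{l,0}=lE(\eta-R)_+\le l\beta(1+\eta),\qquad W_{l,l}=lE(R-\eta)_+\le l(1-\beta)(1-\eta).$$

In the interior,

$$W_{l,k}=E\min\{(R-\eta)_++W_{l-1,k-1},\ (\eta-R)_++W_{l-1,k}\}.$$

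Hence $W_{l,k}\ge0$. Choosing the first term on the worst outcomes of total probability $\beta$, and the second elsewhere, gives $W_{l,k}\le\beta W_{l-1,k-1}+(1-\beta)W_{l-1,k}$. By induction,

$$W_{l,k}\le(1+\eta)E(Z_l-k)_++(1-\eta)E(k-Z_l)_+,$$

where $Z_l$ is binomial with parameters $l$ and $\beta$.

Take $\tilde k$ independent of $Z_n$. Their means agree, and $\tilde k$ has the least variance among integer variables with that mean. Therefore $EW_{n,\tilde k}\le E|Z_n-\tilde k|\le\sqrt{2n\beta}$. By (1), $EW_{n,\tilde k}=n\beta(M^{(n)}_\beta-M_\beta)$. ■

## 4. THE EXTENDED MODEL AND STOCHASTIC DOMINANCE

We first identify the preferences that MAD recursions can express.

**THEOREM 4:** A functional $\phi$ on bounded returns is a coherent safety measure if and only if it is a pointwise limit of MAD functionals. If $\phi$ is $K$-bounded, the triangular recursion of order $n$ has an objective $\phi_n$ with

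$$\|\phi_n-\phi\|\le2\sqrt{K/n}.$$

This objective is a minimum of finitely many MAD functionals, and a single one if $\phi$ is spectral.

**PROOF:** Pointwise limits preserve the properties defining a coherent safety measure.

Conversely, represent $\phi$ by (2). Each functional $\psi_\omega=\int\beta M^{(n)}_\beta\,\omega(d\beta)$ is a convex combination of the $V_{n,k}/k$. Select finitely many $\omega\in\mathcal W$ whose coefficient vectors come within $\ell_1$-distance $1/(2n)$ of all the others. Let $\phi_n$ be the minimum of the selected functionals. For $|R|\le1$, Proposition 3 gives

$$\phi(R)\le\phi_n(R)\le\inf_{\omega\in\mathcal W}\psi_\omega(R)+1/(2n).$$

By bounded convergence, $\psi_\omega(R)\to\int L_\beta(R)\,\omega(d\beta)$ for each $\omega$. Thus $\phi_n(R)\to\phi(R)$, and homogeneity extends this to all bounded returns.

If $\omega$ has mass at most $K$, the error of $\psi_\omega$ is at most $\sqrt{2/n}\int\sqrt\beta\,d\omega\le\sqrt{2K/n}$. Since $K\ge1$, the stated bound follows.

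Finally, for MAD functionals $\psi$ and $\psi'$, the level $E\min\{\theta R+(1-\theta)\psi,\psi'\}$ is within $2\theta$ of $\min\{\psi,\psi'\}$. Hence each $\phi_n$ is within $1/n$ of a MAD functional. ■

Approximating an objective need not preserve its optimal solutions. Nevertheless, every efficient portfolio is reached exactly.

**THEOREM 5:** Suppose that there are finitely many scenarios, all of positive probability, and that $Q$ is a polyhedron. Every SSD efficient portfolio $\mathbf x^0\in Q$ maximizes some MAD functional over $Q$.

**PROOF:** Identify returns with vectors in $\mathbb R^T$, with scalar product $E\{qR\}$, and put $R^0=R_{\mathbf x^0}$. Call a nonempty set $S$ of scenarios *lower* if no outcome of $R^0$ in $S$ exceeds an outcome outside $S$. Let $q_S=\mathbf 1_S/P(S)$. These vectors span $\mathbb R^T$, so the cone

$$\mathcal K=\{H:\ E\{q_SH\}\ge0\text{ for all lower }S\}$$

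contains no line.

*Step 1: separation.* Let $0\ne H\in\mathcal K$. For small $t>0$, an ordering of the scenarios by $R^0+tH$ is also an ordering by $R^0$. Its initial segments $S$ are lower sets. The curves $L_\beta(R^0+tH)$ and $L_\beta(R^0)$ are linear between the points $\beta=P(S)$. At those points they differ by $tE\{\mathbf 1_SH\}\ge0$, and these differences cannot all vanish. Thus $R^0+tH$ strictly dominates $R^0$.

By efficiency, the polyhedral cone generated by $\{R_{\mathbf x}-R^0:\mathbf x\in Q\}$ meets $\mathcal K$ only at zero. Separating it strictly from a compact base of $\mathcal K$ yields a vector $q^*$, interior to the dual cone of $\mathcal K$, such that

$$E\{q^*R_{\mathbf x}\}\le E\{q^*R^0\}\qquad(\mathbf x\in Q).\tag{7}$$

Normalize it so that $Eq^*=1$. Then $q^*$ is interior to the convex hull of the $q_S$, relative to the hyperplane $Eq=1$.

*Step 2: reduction.* Say that $q$ *supports* $\psi$ if $\psi(R)\le E\{qR\}$ for all $R$, with equality at $R^0$. By homogeneity, each supergradient of a MAD functional at $R^0$ supports it. The set $G$ of vectors supporting some MAD functional is convex and lies in the hyperplane $Eq=1$.

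By (7), it suffices to show that $q^*\in G$. A convex set and its closure have the same interior. It is therefore enough to prove that $q_S\in\bar G$ for each lower set $S$.

If $R^0$ is constant, every supergradient of $\mu_i$ at any point $R$ belongs to $G$. Hence $\inf_{q\in G}E\{qR\}\le\min R\le E\{q_SR\}$ for all $R$, and separation gives $q_S\in\bar G$. Assume from now on that $R^0$ is not constant.

*Step 3: moving toward $q_S$.* Put $J=(\min R^0,ER^0)$. Every number in $J$ is the value at $R^0$ of an average of two functionals (3). Fix $S$ and a compact interval $J_0\subset J$. We claim that, for some $\delta>0$,

$$q\in G,\quad E\{qR^0\}\in J_0\quad\Longrightarrow\quad(1-\delta)q+\delta q_S\in\bar G.\tag{8}$$

Choose MAD functionals $\chi^-$ and $\chi^+$ whose values at $R^0$ lie strictly below and strictly above $J_0$. Let $q$ support $\psi$, and put

$$v=\psi(R^0),\qquad\beta=P(S),\qquad\eta=\max_SR^0,\qquad\theta=\delta/(\beta n).$$

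For $k=0,\dots,n$, define $v_k$ by

$$k\theta\eta+(1-k\theta)v_k=\delta\eta+(1-\delta)v.\tag{9}$$

If $\delta\le\beta/2$, then $|v_k-v|\le2(\delta/\beta)\,|\eta-v|\,|k/n-\beta|$. We can therefore fix $\delta$, independently of $n$ and $q$, so that each $v_k$ is the value at $R^0$ of a functional

$$\chi_k=(1-t_k)\psi+t_k\chi^\pm,\qquad0\le t_k\le|k/n-\beta|.$$

Let $q^{(k)}$ be the corresponding average of $q$ and a fixed vector supporting $\chi^\pm$. Define

$$W_{n,k}=(1-k\theta)\chi_k,\qquad W_{l,k}=E\min\{\theta R+W_{l+1,k+1},\,W_{l+1,k}\}\quad(0\le k\le l<n).$$

Each $W_{l,k}/(1-k\theta)$ is a MAD functional. By (9) and backward induction, $W_{l,k}(R^0)+k\theta\eta$ does not depend on $k$. At $R^0$, the two arguments of every minimum therefore differ by $\theta(R^0-\eta)$.

Selecting the first argument on $S$ and the second outside $S$ thus gives an upper bound that is exact at $R^0$. Consequently $W_{0,0}$ is supported by

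$$\delta q_S+\sum_{k=0}^n\binom nk\beta^k(1-\beta)^{n-k}(1-k\theta)q^{(k)}.$$

By the law of large numbers, this vector tends to $\delta q_S+(1-\delta)q$ as $n\to\infty$. This proves (8).

*Step 4: conclusion.* Take $q\in G$ with $E\{qR^0\}\in J$. Let $t$ be the largest number in $[0,1]$ such that $q'=(1-t)q+tq_S\in\bar G$. Suppose that $t<1$. Since $E\{q_SR^0\}\in\bar J$, we have $E\{q'R^0\}\in J$. Let $J_0$ be a compact neighborhood of this value, and apply (8) to elements of $G$ tending to $q'$. We obtain $(1-\delta)q'+\delta q_S\in\bar G$, contrary to the choice of $t$. Hence $q_S\in\bar G$. ■

## 5. THE NUMBER OF LEVELS

By Theorem 4, one recursion with $m$ levels serves all $K$-bounded measures with error $O(m^{-1/4})$. A recursion designed for one spectral measure can do better.

The construction replaces the triangle by narrow bands. It uses the squared sine distribution, the classical minimizer of Fisher information on an interval. The resulting inverse-square dependence on the width of a band is familiar from buffer control (cf. [5]).

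**THEOREM 6:** Let $\phi$ be a $K$-bounded spectral measure and $N\ge1$ an integer. There is a MAD functional $\psi$ with at most $2N^3+1$ levels and depth at most $N^2+1$ such that $\|\psi-\phi\|\le9K/N$.

**PROOF:** Throughout, $|R|\le1$.

*Step 1: one band.* Fix $0<\beta<1$ and integers $w,n\ge1$. For $0\le j\le w$, let $V_{0,j}=jER$. With $\tilde V_{l,j}=(1-\beta)V_{l,j}+\beta V_{l,j+1}$, define

$$V_{l+1,0}=\tilde V_{l,0},\qquad V_{l+1,w}=ER+\tilde V_{l,w-1},$$

$$V_{l+1,j}=E\min\{R+\tilde V_{l,j-1},\,\tilde V_{l,j}\}\qquad(0<j<w).$$

Each $V_{l,j}$ is $j+\beta l$ times a MAD functional. Reaching $l=n$ takes $n(w-1)$ levels besides the mean. For $|\eta|\le1$, induction gives

$$V_{l,j}\ge(j+\beta l)\eta-lE(\eta-R)_+-2w.$$

By (1), it follows that $V_{n,j}\ge nL_\beta-3w$.

For an upper bound, put

$$r_j=\frac2{w+1}\sin^2\frac{\pi(j+1)}{w+1},\qquad\bar r_j=(1-\beta)r_j+\beta r_{j-1},\qquad a_j=\frac{\beta r_{j-1}}{\bar r_j}.$$

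Here $r_{-1}=r_w=0$, the numbers $\bar r_0,\dots,\bar r_w$ sum to one, $a_0=0$ and $a_w=1$. Let $A$ take the value $a_j$ with probability $\bar r_j$. Then $EA=\beta$. Since $\bar r_j\ge\beta(1-\beta)(\sqrt{r_j}+\sqrt{r_{j-1}})^2$,

$$\operatorname{Var}A\le\beta(1-\beta)\sum_{j=0}^w(\sqrt{r_j}-\sqrt{r_{j-1}})^2=4\beta(1-\beta)\sin^2\frac{\pi}{2(w+1)}\le\frac4{w^2}.$$

Select the first argument of the minimum on the worst outcomes of total probability $a_j$. This gives

$$V_{l+1,j}\le L_{a_j}+a_j\tilde V_{l,j-1}+(1-a_j)\tilde V_{l,j},$$

also at $j=0$ and $j=w$, where the term with zero coefficient is omitted. Hence $\bar V_l=\sum_j\bar r_jV_{l,j}$ satisfies $\bar V_{l+1}\le\bar V_l+EL_A$.

Divide $\bar V_n$ by $n\beta+\sum_jj\bar r_j$ to obtain a MAD functional $\psi_\beta$. Since $|n\beta\psi_\beta-\bar V_n|\le w$,

$$L_\beta-4w/n\le\beta\psi_\beta\le EL_A+2w/n.\tag{10}$$

Moreover, $EL_A-L_\beta=\int[E(A-p)_+-(\beta-p)_+]\,dF_R^{-1}(p)$. The variance bound and the inequality $(x-c)_+\le x^2/(4c)$ for $c>0$ imply

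$$EL_A-L_\beta\le\int_{(0,1)}\min\Bigl\{\frac1w,\frac1{w^2|p-\beta|}\Bigr\}\,dF_R^{-1}(p).\tag{11}$$

The integrating measure has mass at most 2.

*Step 2: combining bands.* Let $\omega$ represent $\phi$. Starting from $\beta_0=0$, let $\beta_i$ be the least $b\in(\beta_{i-1},1]$ such that

$$(b-\beta_{i-1})\,\omega((\beta_{i-1},b])\ge K/N,$$

or 1 if there is none. Stop at $\beta_k=1$. The lengths $h_i=\beta_i-\beta_{i-1}$ satisfy

$$h_i\,\omega((\beta_{i-1},\beta_i))\le K/N,\qquad\sum_{i<k}1/h_i\le N.\tag{12}$$

Move the mass inside each interval to its endpoints, preserving its mean, and call the resulting masses $\omega_i$. A chord of a convex function exceeds it by at most a quarter of the interval length times the increase in slope. Therefore

$$0\le\sum_i\omega_iL_{\beta_i}-\phi\le K/(2N).$$

The terms $L_0=0$ and $L_1=ER$ need no approximation. For the other $i$ with $\omega_i>0$, use a band with

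$$w_i=\lceil N\sqrt{\omega_i/K}\rceil,\qquad n_i=Nw_i.$$

Put $\psi=\sum_{i\ge1}\omega_i\beta_i\psi_{\beta_i}$, with $\psi_1=ER$. Its coefficients sum to one and its depth is at most $N^2+1$. Its number of levels is at most $1+2N\sum_i(w_i-1)^2\le1+2N^3$.

For fixed $p$, the integrands in (11), weighted by $\omega_i$, sum to at most

$$\sum_{0<i<k}\min\Bigl\{\frac KN,\frac K{N^2|p-\beta_i|}\Bigr\}\le\frac{3K}N.$$

Indeed, the endpoints of an interval containing $p$ contribute at most $2K/N$. For any other $\beta_i$, the distance to $p$ is at least the length of the adjacent interval on the side of $p$. These intervals are distinct and exclude the last one, so (12) applies.

Together with (10), this gives $-4K/N\le\psi-\phi\le(\tfrac12+6+2)K/N$. ■

We now show that neither construction can be improved in order. Consider a return with two outcomes. Its $\alpha$-quantile jumps from one outcome to the other as the probability of the worse outcome passes $\alpha$. A recursion that approximates $L_\alpha$ within $\varepsilon$ must imitate this jump. We shall see that this requires an approximate martingale of size $O(\varepsilon)$ whose total variation is of order one.

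The next lemma limits such variation. Its square-root bound is a version of the martingale estimate in [13]. The cube-root bound follows by tracking analogues of both the variance and Gini's mean difference.

**LEMMA 7:** Let $p_i,t_i\ge0$ for $i=1,\dots,m$, and let $w_{ij}\ge0$. Suppose that the indices form $d$ consecutive stages, that $w_{ij}=0$ unless $j$ is in an earlier stage than $i$, and that $p_j\ge\sum_iw_{ij}$. Put

$$a_i=p_i-\sum_jw_{ij},\qquad b_i=p_it_i-\sum_jw_{ij}t_j.$$

If $\sum|a_i|\le1$ and $\sum|b_i|\le\tau$, where $\tau>0$, then every $I\subseteq\{i:t_i\le\tau\}$ satisfies

$$\sum_{i\in I}\sum_jw_{ij}|t_j-t_i|\le8\tau\min\{|I|^{1/3},d^{1/2}\}.$$

**PROOF:** Rescale the $t_i$ so that $\tau=1$, and assume $I\ne\emptyset$. Write

$$o_k=\sum_jw_{kj},\qquad u_k=\sum_jw_{kj}(t_k-t_j)_+.$$

Let $\nu_k$ be the measure placing mass $p_j-\sum_{i\le k}w_{ij}$ at $t_j$ for each $j\le k$. It is nonnegative, with total mass $\sum_{i\le k}a_i\le1$. This mass is at least $\sum_{j\le k<i}w_{ij}$. Hence the $o_k$ of any one stage sum to at most 1.

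For $0\le s\le1$, define

$$\Delta_k(s)=\sum_jw_{kj}(s-t_j)_+-p_k(s-t_k)_++|a_k|+|b_k|.$$

This is clearly nonnegative for $s\le t_k$. It is also nonnegative for $s>t_k$, because $\sum_jw_{kj}(s-t_j)=p_k(s-t_k)-a_ks+b_k$. The first two terms of $\Delta_k(s)$ equal $\int(s-t)_+\,d(\nu_{k-1}-\nu_k)(t)$. Since $\nu_0=0$, summation gives

$$\sum_k\Delta_k(s)\le2.\tag{13}$$

For $k\in I$, we have $\int_0^1\Delta_k\ge\frac12\sum_jw_{kj}(t_k-t_j)_+^2\ge u_k^2/(2o_k)$. Omitting indices with $o_k=0$, we obtain

$$\sum_{k\in I}u_k^2/o_k\le4.\tag{14}$$

Next let $\Gamma(\nu)=\iint(1-\max\{s,t\})_+\,d\nu(s)\,d\nu(t)$. The kernel equals $(1-t)_+-(s-t)_+$ for $s\le1$ and vanishes for $s>1$. By its symmetry,

$$\Gamma(\nu_{k-1})-\Gamma(\nu_k)=\int_{[0,1]}\bigl(\Delta_k(1)-\Delta_k(s)\bigr)\,d(\nu_{k-1}+\nu_k)(s).$$

The right side is at most $2\Delta_k(1)$. For $k\in I$, it is at most $2\Delta_k(1)-p_ku_k$, since $\nu_k$ has mass at least $p_k$ at $t_k$ and $\Delta_k(t_k)\ge u_k$. Summing over $k$, and using (13) and $\Gamma(\nu_m)\le1$, gives $\sum_Ip_ku_k\le5$. As $o_k\le p_k+|a_k|$, and $u_k\le o_k\le1$ on $I$,

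$$\sum_{k\in I}o_ku_k\le6.\tag{15}$$

The Cauchy–Schwarz inequality and (14) give $\sum_Iu_k\le2d^{1/2}$. Hölder's inequality, applied to $u_k=(u_k^2/o_k)^{1/3}(o_ku_k)^{1/3}$, gives $\sum_Iu_k\le(24|I|)^{1/3}\le3|I|^{1/3}$. Finally,

$$\sum_jw_{kj}|t_j-t_k|=2u_k+a_kt_k-b_k,$$

and the last two terms sum to at most 2 over $I$. ■

Let $U$ be uniform on $(0,1)$ and put $Y_\beta=\mathbf 1\{U>\beta\}$. Fix $0<\kappa\le1/2$. Given a concave recursion, let $B_i=z_i(1)-z_i(0)$, where 0 and 1 are the constant returns. Give each level with $B_i>0$ the *label*

$$\xi_i=\frac{z_i(1)-z_i(Y_\kappa)}{B_i}.$$

Labels do not depend on the objective. A level equal to $L_\alpha$, with $\alpha\ge\kappa$, would have the label $\kappa/\alpha$.

**PROPOSITION 8:** Let $\kappa\le\alpha\le1-\kappa$, $0<\varepsilon\le10^{-4}\kappa$ and $\tau=1000\varepsilon/\kappa$. Suppose that a concave recursion of depth $d$ has an objective $\psi$ with $\|\psi-L_\alpha\|\le\varepsilon$. Then $d\ge(\kappa/(12\tau))^2$, and at least $(\kappa/(12\tau))^3$ levels have labels satisfying $|\xi_i-\kappa/\alpha|<\tau$.

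**PROOF:** *Step 1: linearization.* Put $X=Y_\alpha$. For $x\in\{0,1\}$, choose an affine majorant

$$\ell_i^x(r,\mathbf z)=k_i^x+\theta_i^xr+\sum_jP_{ij}^xz_j$$

of $f_i$ that touches it at $(x,\mathbf z(X))$. Monotonicity and concavity give $P^x_{ij}\ge0$ and $\theta_i^0\ge\theta_i^1\ge0$. Also $P^x_{ij}=0$ unless $j$ is in an earlier stage than $i$.

Let $\gamma\ge0$ be a supergradient of $g$ at $\mathbf z(X)$, and put $P=\alpha P^0+(1-\alpha)P^1$. Define multipliers backward by $y_j=\gamma_j+\sum_iy_iP_{ij}$. For $W\in\mathbb R^m$, write

$$(\partial W)_i=y_i\bigl(W_i-(PW)_i\bigr),\qquad\text{so that}\qquad\sum_i(\partial W)_i=\gamma\cdot W.$$

For any return $Y$, define the slacks

$$s_i(Y)=y_iE\bigl\{\ell_i^X(Y,\mathbf z(Y))-f_i(Y,\mathbf z(Y))\bigr\}\ge0.$$

They vanish at $Y=X$, and

$$(\partial\mathbf z(Y))_i=y_iE\{k_i^X+\theta_i^XY\}-s_i(Y).\tag{16}$$

Let $\Theta^x=\sum_iy_i\theta_i^x$. We have $\psi(Y)-\psi(X)\le\gamma\cdot(\mathbf z(Y)-\mathbf z(X))$ and $L_\alpha(X)=0$. Summing (16) therefore gives, for $|Y|\le1$,

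$$0\le\sum_is_i(Y)\le E\{\Theta^X(Y-X)\}-L_\alpha(Y)+2\varepsilon.$$

The choices $Y=2X-1$, $Y=1$ and $Y=0$ yield the first two estimates below. The third follows from them and from $L_\alpha(Y_\beta)=(\alpha-\beta)_+$:

$$\alpha|\Theta^0-1|\le2\varepsilon,\qquad(1-\alpha)\Theta^1\le2\varepsilon,\qquad\sum_is_i(Y_\beta)\le4\varepsilon\quad(0\le\beta\le1).\tag{17}$$

In particular, the nonnegative numbers $c_i=y_i(\theta_i^0-\theta_i^1)$ satisfy $\sum_ic_i\ge1-4\varepsilon/\kappa$.

*Step 2: three comparison vectors.* Put $\rho_i^x=y_i(\theta_i^x+(P^xB)_i-B_i)$. This is the value of $y_i(\ell_i^x-f_i)$ at $(1,\mathbf z(1))$ minus its value at $(0,\mathbf z(0))$. Since $Y_0=1$ and $Y_1=0$, (17) gives

$$\sum_iE|\rho_i^X|\le8\varepsilon,\qquad(\partial B)_i=y_iE\theta_i^X-E\rho_i^X.\tag{18}$$

Let $h=80\varepsilon$, and define

$$D=\mathbf z(Y_{\alpha-h})-\mathbf z(Y_{\alpha+h}),\qquad C=\mathbf z(1)-\mathbf z(Y_\kappa)-(\kappa/\alpha)B.$$

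Monotonicity gives $0\le D\le B$. By (16),

$$(\partial D)_i=hy_i(\theta_i^0+\theta_i^1)-s_i(Y_{\alpha-h})+s_i(Y_{\alpha+h}),$$

$$(\partial C)_i=-\tfrac\kappa\alpha(1-\alpha)y_i\theta_i^1+s_i(Y_\kappa)-\bigl(1-\tfrac\kappa\alpha\bigr)s_i(1)-\tfrac\kappa\alpha s_i(0).$$

Using (17) and (18), we obtain

$$\|\partial B\|_1\le\alpha+12\varepsilon\le1,\qquad\|\partial D\|_1\le90\varepsilon,\qquad\|\partial C\|_1\le10\varepsilon.\tag{19}$$

*Step 3: localization.* We prove that every $W\in\mathbb R^m$ satisfies the maximal inequality

$$\alpha\sum_{i:\ |W_i|\ge\tau B_i}c_i\le\|\partial W\|_1/\tau+8\varepsilon.\tag{20}$$

Define $\hat W$ recursively by $\hat W=|W-PW|+P\hat W$, with absolute values taken componentwise. Then $\hat W\ge|W|$ and $\partial\hat W=|\partial W|$. Let $\Phi=\min\{\hat W,\tau B\}$ componentwise, and let $H=\{i:\hat W_i\ge\tau B_i\}$.

On $H$ we have $\partial\Phi\ge\tau\,\partial B$, and outside $H$ we have $\partial\Phi\ge\partial\hat W\ge0$. Therefore

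$$\tau\sum_{i\in H}(\partial B)_i\le\gamma\cdot\Phi\le\gamma\cdot\hat W=\|\partial W\|_1.$$

Since $0\le\alpha c_i\le y_iE\theta_i^X$, (18) now gives (20).

Let $I=\{i:D_i<\tau B_i,\ |C_i|<\tau B_i\}$. Every $i\in I$ has $B_i>0$ and $|\xi_i-\kappa/\alpha|<\tau$. Applying (20) to $D$ and $C$ gives

$$\sum_{i\in I}c_i\ge1-\frac{4\varepsilon}\kappa-\frac{100\varepsilon}{\kappa\tau}-\frac{16\varepsilon}\kappa\ge0.898.\tag{21}$$

*Step 4: forced variation.* The events $\{X=0,Y_{\alpha-h}=1\}$ and $\{X=1,Y_{\alpha+h}=0\}$ each have probability $h$. Both $\ell_i^0$ and $\ell_i^1$ majorize $f_i$, so

$$y_i(\ell_i^0-\ell_i^1)(1,\mathbf z(Y_{\alpha-h}))\le s_i(Y_{\alpha-h})/h,$$

$$y_i(\ell_i^1-\ell_i^0)(0,\mathbf z(Y_{\alpha+h}))\le s_i(Y_{\alpha+h})/h.$$

Let $e_i$ be the sum of the two right sides. Adding the inequalities gives

$$c_i\le e_i+y_i\bigl((P^1-P^0)D\bigr)_i,\qquad\sum_ie_i\le8\varepsilon/h=0.1.\tag{22}$$

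Put $p_i=y_iB_i$, $w_{ij}=y_iP_{ij}B_j$ and $t_i=D_i/B_i$, with $t_i=0$ when $B_i=0$. In the notation of Lemma 7, $a=\partial B$ and $b=\partial D$. Moreover, $p_j-\sum_iw_{ij}=\gamma_jB_j\ge0$. By (19), the lemma applies.

In (22), substitute $D_j=B_j(t_j-t_i)+B_jt_i$. We have $|P^1_{ij}-P^0_{ij}|\le P_{ij}/\kappa$ and $y_i((P^1-P^0)B)_i=c_i+\rho_i^1-\rho_i^0$. Thus

$$(1-t_i)c_i\le e_i+t_i(|\rho_i^0|+|\rho_i^1|)+\frac1\kappa\sum_jw_{ij}|t_j-t_i|.$$

Sum over $I$, where $t_i<\tau\le0.1$. By (21), the left side is at least $0.808$. By (18) and (22), the first two terms on the right total at most $0.101$. Lemma 7 then gives

$$0.7\kappa\le\sum_{i\in I}\sum_jw_{ij}|t_j-t_i|\le8\tau\min\{|I|^{1/3},d^{1/2}\},$$

which proves both assertions. ■

Tail means at well-separated probabilities therefore need disjoint sets of levels.

**THEOREM 9:** Consider any concave recursion with $m$ levels and depth $d$. Let $0<\kappa\le1/2$ and $c=\kappa^2/12000$.

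(a) If $\kappa\le\alpha\le1-\kappa$, every objective $\psi$ satisfies

$$\|\psi-M_\alpha\|\ge c\max\{m^{-1/3},d^{-1/2}\}.$$

(b) Let $\kappa\le\alpha_1<\alpha_2\le1-\kappa$. If, for every $\alpha\in[\alpha_1,\alpha_2]$, the recursion has an objective within $\varepsilon$ of $M_\alpha$, then

$$\varepsilon\ge c\,(\alpha_2-\alpha_1)^{1/4}m^{-1/4}.$$

**PROOF:** It suffices to consider positive error bounds $\varepsilon$. Both estimates are immediate if $\varepsilon>10^{-4}\kappa$. Otherwise, note that $\|\psi-M_\alpha\|\le\varepsilon$ implies $\|\alpha\psi-L_\alpha\|\le\varepsilon$, and that $\kappa/(12\tau)=c/\varepsilon$. Proposition 8 gives (a).

In (b), the numbers $\kappa/\alpha$ fill an interval of length at least $\kappa(\alpha_2-\alpha_1)$. Choose at least $\kappa(\alpha_2-\alpha_1)/(2\tau)$ of them, spaced $2\tau$ apart. The corresponding sets of levels in Proposition 8 are disjoint. Hence

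$$m\ge\frac{\kappa(\alpha_2-\alpha_1)}{2\tau}\Bigl(\frac c\varepsilon\Bigr)^3\ge(\alpha_2-\alpha_1)\Bigl(\frac c\varepsilon\Bigr)^4.\qquad■$$

For $K>1$, all tail means with $\alpha\ge1/K$ are $K$-bounded. Theorems 4, 6 and 9 therefore give matching orders.

**COROLLARY:** Fix $K>1$. For returns in $[-1,1]$, the least worst-case error attainable by concave recursions is as follows, up to factors depending only on $K$.

| Restriction on the recursion | Measures to be approximated | Error |
|---|---|---|
| Depth $d$, any number of levels | $K$-bounded coherent or spectral | $d^{-1/2}$ |
| $m$ levels, chosen for the given measure | $K$-bounded spectral | $m^{-1/3}$ |
| $m$ levels, the same for all measures | $K$-bounded coherent or spectral | $m^{-1/4}$ |

In each case the order is attained by a MAD recursion with an LP-representable objective.

## 6. DISCUSSION

Recursive mean deviations can approximate every coherent attitude to risk that depends only on the distribution of returns. The m–MAD model falls short because it uses one column of the triangle (6). The full triangle keeps the original division of work: the deviations are defined once, and the investor supplies the trade-offs. Among all concave recursions used in this way, it has the best order of worst-case accuracy. Smooth penalties and other concave integrands cannot improve that order.

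A few levels may be adequate for a particular investor, as suggested in [14]. Uniform accuracy $\varepsilon$ for all $K$-bounded investors, however, requires order $\varepsilon^{-4}$ levels. This cost comes from computing the targets by concave nondecreasing steps. If arbitrary integrands are allowed, bisection locates a quantile in $O(\log(1/\varepsilon))$ levels, but the composition rule no longer guarantees concavity. If the target is a free decision variable, (1) gives the familiar exact LP for a tail mean [19]. Theorem 9 is thus a lower bound for recursions and not for general linear programs.

Some questions remain. For a recursion designed for one $K$-bounded coherent measure that need not be spectral, our results only place the worst-case error between orders $m^{-1/3}$ and $m^{-1/4}$. Theorem 5 gives no bound on the number of levels, and it does not make the chosen portfolio the unique optimum. The constants in Theorem 9 have not been optimized.
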